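# Persistence, back-off and popular matchings in concurrent bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the MEGA algorithm of Avner and Mannor, users sharing a stochastic bandit resolve collisions by persistence and by backing off for up to $t^\beta$ rounds. We ask whether the users ever stop changing channels, and where they end up. For generic Bernoulli arms there is a phase transition at $\beta=1/2$. Above it the users settle almost surely, and any non-wasteful matching can be the outcome. At or below it, users who have learned their preferences can settle on exactly the *popular* matchings, those that lose no majority vote.

We also determine the regret when all users see the same arms and explore enough. For $1/2<\beta<1$ it is $O(t^{1-\beta})$ almost surely but $\Theta(t^{2-2\beta})$ in expectation. For $\beta=1$ the expected regret is logarithmic. The best previous bound for MEGA was $O(t^{2/3})$.

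## 1 Introduction

This paper concerns the long-run behavior of a channel access rule for cognitive radio networks. We recall the setting, pose the question, review earlier work and state our contribution.

### 1.1 Multiple users playing a bandit

Several radios choose among channels of unknown quality, and radios on the same channel collide. Avner and Mannor [3] proposed the MEGA algorithm for users who cannot communicate and do not know how many they are. It adds two devices to $\epsilon$-greedy learning [2]. A user who has been alone on an arm for a while almost always *persists* through collisions. A user who gives up an arm *backs off* from it for a random time of at most $t^\beta$.

### 1.2 Do the users keep their channels?

Persistence is meant to protect an incumbent, but it is reset whenever she changes arm. Each time she tries a better arm, she leaves her own undefended for a few rounds. She can lose it if another user tries it just then.

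Such coincidences occur at rate $t^{-2\beta}$, which is summable only for $\beta>1/2$. They require a user who is both envious and envied, so the users' preferences decide which configurations survive.

### 1.3 Related work

The regret bound stated in [3] is $O(t^{1-\beta/2}+t^\beta)$, which is smallest at $\beta=2/3$. Its authors also suggest that users with different views of the arms may collide less. Rosenski, Shamir and Szlak [13] show that MEGA can have linear regret when users arrive and leave, because a newcomer cannot sample an occupied arm. Our lower bound uses this idea too, with a fixed population.

Other algorithms attain logarithmic regret [5, 7, 13], even with the optimal constant [15]; see the survey [8]. Those we know of use the number of users, the horizon or a common starting round. The clock-free algorithm of [9] also allows departures, with regret of order $\sqrt{t\log t}$. For different views, purpose-built protocols reach exchange-stable [4] or welfare-maximizing [6] matchings.

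Popular matchings were characterized in [1]. Kondratev and Nesterov [11] relate them to minimal envy, and show that they can be reached by groups of three agents who meet and vote. Our convergence proof uses similar improvement steps, but in MEGA nobody meets or votes. Selection of outcomes by rare perturbations, and summability thresholds, are familiar from [16] and [10].

### 1.4 Contribution

We determine the possible limits of MEGA for every $\beta\in(0,1]$. To our knowledge, this is the first communication-free learning rule shown to select popular matchings.

We also find the exact order of its expected regret for $\beta>1/2$. The trade-off behind the choice $\beta=2/3$ disappears: the regret keeps improving as $\beta$ grows. At $\beta=1$, a value excluded in [3], it is logarithmic without knowledge of the number of users or the horizon, and without a common start. Finally, an exact collision count shows that different views can remove the leading term of the collisions or double it.

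Section 2 gives the framework. Section 3 analyzes the algorithm and its regret, and Section 4 treats different views. Section 5 gives examples and Section 6 concludes. The remaining proofs are in the supplementary material.

## 2 Framework

There are $K$ arms and $N$ users, with $2\le N\le K$. A user $u$ who plays arm $k$ alone *samples* it, receiving an independent Bernoulli reward of mean $\mu_{u,k}$. Users who share an arm receive zero and observe the collision. The users may start in different fixed rounds, and they never leave. Each knows $K$ and her own age, the number of rounds she has played.

We assume throughout that the means are **generic**. This means that each user's means are distinct, and that for some $\kappa>0$,
$$|\mu_{u,k}-i/n|\ge\kappa n^{-3}\qquad\text{for all }u,k\text{ and all integers }i\text{ and }n\ge1 .$$
Lebesgue-almost every choice of means is generic, and the users need not know $\kappa$. We write $g$ for the smallest gap between two means of one user.

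An *assignment* gives distinct arms to some users and leaves the others idle. It is a *matching* if nobody is idle. Suppose each user ranks the arms, with idleness last.

- User $v$ *envies* $u$ if she prefers $u$'s arm to her own.
- An assignment is *non-wasteful* if nobody prefers a vacant arm to what she has. It is then a matching.
- A matching $\sigma$ is *popular* if there is no matching $\sigma'$ such that more users prefer $\sigma'$ to $\sigma$ than prefer $\sigma$ to $\sigma'$.

The users *settle on* a matching if the rounds in which they play it have density one.

Views are *identical* if $\mu_{u,k}=\mu_k$ for all $u$. We then take $\mu_1>\dots>\mu_K$ and put $\Delta=\mu_N-\mu_{N+1}$, with $\mu_{K+1}=0$. The regret of a round is $\mu_1+\dots+\mu_N$ minus the sum of the means of the sampled arms. Its total up to round $t$ is $R(t)$.

The positive constants $C$ and $\gamma$ may change from line to line. They may depend on the instance, the starting rounds and the parameters of the algorithm.

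## 3 Identical views

The algorithm and the lemmas of this section apply to arbitrary views. Only Theorem 1 assumes that they are identical.

### 3.1 The MEGA algorithm

The parameters are $p_0,\alpha\in(0,1)$, $\beta\in(0,1]$ and $m>0$. In the notation of [3], $m=cK^2/(d^2(K-1))$. A user ranks the arms by their empirical means, initially zero, and breaks ties in a fixed way.

> **Algorithm 1 (MEGA [3]).** Start with $p=p_0$ and no marked arms. At age $n$:
>
> 1. If the last round was a collision on arm $k$, then with probability $p$ play $k$ again and skip steps 2 and 3. Otherwise *give up*: set $p\leftarrow p_0$ and mark $k$ for a number of rounds, starting with this one, that is uniform on $\{1,\dots,\lfloor n^\beta\rfloor\}$.
> 2. If the last round gave a sample, update that arm's empirical mean and set $p\leftarrow\alpha p+1-\alpha$.
> 3. If all arms are marked, stay idle. Otherwise toss a coin with heads probability $\min(1,m/n)$. On heads play a uniformly random unmarked arm, and on tails play the highest-ranked unmarked arm. If this is a change of arm, set $p\leftarrow p_0$.

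Each mark has a *timer*, which *expires* in the first round in which the arm is unmarked again.

The analysis in [3] begins with a period of uniform sampling without back-off. We allow such a warm-up of any length $t_0\ge0$, during which $p=p_0$. Let $\mathcal L$ be the event that all rankings are correct from the end of the last warm-up onward. By the law of large numbers, $\mathbb P(\mathcal L)\to1$ as $t_0\to\infty$.

We generate the process from the following independent variables:

- a sequence of rewards for each $(u,k)$, whose first $n$ terms have average $\hat\mu_{u,k}(n)$;
- a coin and a uniformly random ordering of the arms for each user and round, an exploring user taking the first unmarked arm in the ordering;
- uniform variables $V_{u,t}$ on $[0,1]$, a user persisting in round $t$ when $V_{u,t}\le p$;
- a fresh uniform variable for each timer.

### 3.2 Analysis of the MEGA algorithm

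We first show that the rankings stop changing.

**Lemma 1.** *There is an integer $Z\ge1$, determined by the rewards and having all moments finite, with the following property. For all $u$, $a\ne b$, $n\ge Z$ and $n'\ge0$, the numbers $\hat\mu_{u,a}(n)-\hat\mu_{u,b}(n')$ and $\mu_{u,a}-\hat\mu_{u,b}(n')$ have the same nonzero sign.*

*Proof.* Let $Z$ be the least integer with this property. Fix $z\ge1$ and put $\delta=\min(g/2,\kappa z^{-3/8})$. Suppose that all averages of at least $z^{1/8}$ rewards err by at most $g/2$, and all averages of at least $z$ rewards err by less than $\delta$.

Then $|\mu_{u,a}-\hat\mu_{u,b}(n')|\ge\delta$ for every $n'$, using genericity when $n'<z^{1/8}$. Hence $Z\le z$. Hoeffding's inequality gives $\mathbb P(Z>z)\le Cz\exp(-\gamma z^{1/8})$. ∎

Call a sample *young* if it is among the first $Z$ of its user and arm. Only young samples change a ranking, so each user has a *final ranking*. It may be wrong, but two arms that she has sampled at least $Z$ times are always compared correctly.

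We also use the *fixed-ranking process*, in which prescribed rankings replace the empirical ones from some round on. There we set $Z=0$, and preference refers to the prescribed rankings.

Fix a large even round $t_1$ such that all warm-ups, and any switch to fixed rankings, are over by $t_1/2$. We also require that in each round $r\ge t_1/2$, every timer range lies in $[r^\beta/4,r^\beta]$ and every heads probability lies in $[m/r,2m/r]$.

**Definition 1.** A round is *at rest* if it has no collision and no young sample, and each user plays her highest-ranked unmarked arm, if she has one. A *trigger* is a timer expiry or a coin showing heads, in a round after $t_1$. We add one artificial trigger at $t_1$ and order simultaneous triggers arbitrarily.

Two quantities measure the time needed to come to rest and to rebuild persistence. Call a pair of rounds $(2i,2i+1)$ *yielding* if all users have $V>p_0$ in both. For $x\ge t_1$:

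- $x+G_x$ is the last round of the $(NK(Z+1)+1)$-th yielding pair with $2i>x$. Note that $G_x>K$ and that $x+G_x$ is nondecreasing in $x$.
- $B_x$ is the least integer $b\ge1$ such that $V_{u,r}\le1-\alpha^b$ for all $u$ and all $x<r\le x+G_x$.

The waiting times between yielding pairs are geometric, and $\mathbb P(B_x>j)\le\mathbb P(G_x>j)+Nj\alpha^j$ for $j\ge1$. So, given the rewards, both variables have exponential tails, and
$$\mathbb P(G_x+B_y>j\mid\text{rewards})\le C(Z+1)^3(j+1)^{-3}.\tag{1}$$

**Definition 2.** Round $t$ is *quiet* if the last trigger $x\le t$ satisfies $x+G_x\le t$. A trigger at $y>t_1$ is *crowded* if the preceding trigger, at $x\le y$, satisfies $y<x+G_x+B_y$. It is *clean* if it is not crowded and no other trigger lies in $[y,y+G_y]$.

If $t$ is quiet and $(x,t]$ contains no crowded trigger, then all triggers in $(x,t]$ are clean.

**Lemma 2.** *(a) A quiet round is at rest. A round at rest is repeated until the next trigger.*

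*(b) Let a clean trigger at $y$ belong to user $u$. Then rounds $y-1$ and $y+G_y$ are quiet, and between them nobody else moves. User $u$ marks only arms held by others, and samples only her own arm and vacant arms. She ends where she began, or on a vacant arm that she truly prefers.*

We call the latter outcome an *upgrade*. There can be at most $NK$ upgrades in a row. The next lemma shows that crowded triggers are rare. Put $\psi(y)=y^{-\beta}+(y-t_1)^{-3}$.

**Lemma 3.** *Condition on the rewards and all the $V_{u,t}$. For $j\le4$ and $y_1,\dots,y_j>t_1$, the expected number of $j$-tuples of distinct triggers in these rounds is at most $C\prod_i y_i^{-\beta}$. If the $i$-th trigger is required to be a coin, its factor improves to $y_i^{-1}$. Consequently,*
$$\mathbb P(y\text{ is not quiet}\mid\text{rewards})\le C(Z+1)^3\psi(y),\tag{2}$$
$$\mathbb P(\text{a trigger at }y\text{ is crowded}\mid\text{rewards})\le C(Z+1)^3y^{-\beta}\psi(y).\tag{3}$$

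*The constants do not depend on $t_1$. In the fixed-ranking process they are unchanged if we condition on the history up to $t_1/2$, on the coins, orderings and $V$'s up to $t_1$, or on some later coins being tails.*

The next two results inherit this uniformity.

**Corollary 1.** *In the fixed-ranking process with $\beta<1$, each round $t\ge4t_1$ is quiet and non-wasteful with probability at least $1-Ct^{-\beta}$.*

In the other direction, evictions do occur at rate $t^{-2\beta}$.

**Lemma 4.** *In the fixed-ranking process, let $\sigma$ be non-wasteful. Suppose that $v$ envies $u$ and $u$ envies $w$, where $w=v$ is allowed. Let $t\ge2t_1$, $6t^\beta\le h\le t$ and $\theta=ht^{-2\beta}$. Let $A$ be an event, determined by the history up to $t$, on which $t$ is quiet with assignment $\sigma$.*

*With probability at least $\gamma\theta(\mathbb P(A)-C\theta)$, the following all hold:*

- *$A$ occurs, $t+h$ is quiet, and $(t,t+h]$ contains exactly one crowded trigger;*
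- *just before the round of that trigger, the assignment is $\sigma$;*
- *then $v$ takes $\sigma(u)$, user $u$ descends her ranking to the first unmarked arm that nobody else plays, if there is one, and the others stay.*

These lemmas lead to the regret of MEGA.

**Theorem 1.** *Assume identical views.*

*(a) For $0<\beta<1$, we have $\mathbb E[R(t)\mathbf 1_{\mathcal L}]=O(t^{1-\beta})$, and $\liminf R(t)/t^{1-\beta}>0$ almost surely on $\mathcal L$.*

*(b) For $1/2<\beta<1$ and any $m>0$, almost surely the users settle on the $N$ best arms and $R(t)=O(t^{1-\beta})$. If the final rankings are correct, then*
$$R(t)\sim\frac{2(N-1)(\mu_1+\dots+\mu_N)}{(1-p_0)(1-\beta)}\,t^{1-\beta}.$$

*(c) If $m\ge2K/\Delta^2$ and $3\le N<K$, then*
$$\mathbb E R(t)=\begin{cases}\Theta(t^{2-2\beta}),&1/2<\beta<1,\\ \Theta(\log t),&\beta=1.\end{cases}$$
*The upper bounds hold for all $2\le N\le K$, and the lower bounds hold for all $m>0$.*

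In the parameters of [3], the condition on $m$ holds when $c\ge2$ and $d\le\Delta$.

The gap between (b) and (c) comes from late evictions. With probability of order $t^{1-2\beta}$, a user is evicted near time $t$ while underestimating the good arm that falls vacant. She then needs order $t$ rounds to explore it.

The analysis in [3] proceeds on the event that the rankings have been learned. On that event, (a) improves its bound for every $\beta$. Read unconditionally, its bound fails for $1/2<\beta<2/3$, has the right order at $2/3$, and is loose above $2/3$.

## 4 Different views

We now allow arbitrary generic means. Let $e(\sigma)$ be the number of ordered pairs $(u,v)$ such that $u$ envies $v$ under the final rankings. Let $Q(t)$ be the number of collisions up to round $t$, counted once per arm and round.

**Theorem 2.** *Let $1/2<\beta\le1$.*

*(a) Almost surely the users settle on a matching $\sigma$ that is non-wasteful for both the final and the true rankings.*

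*(b) For each matching that is non-wasteful for the true rankings, with positive probability it is the limit and the final rankings are correct.*

*(c) If $\beta<1$, then almost surely*
$$\frac{Q(t)}{t^{1-\beta}}\longrightarrow\frac{2\,e(\sigma)}{(1-p_0)(1-\beta)}.$$

For shorter back-off we need the characterization of popularity. Let $f_u$ be the first choice of $u$, and let $F$ be the set of first choices. Let $s_u$ be her best arm outside $F$, when there is one.

**Proposition 1** (Abraham, Irving, Kavitha and Mehlhorn [1]). *A matching is popular if and only if every arm of $F$ is held by a user who ranks it first, and every user $u$ holds $f_u$ or $s_u$.*

Call $u$ an *owner* if she plays $f_u$ in a set of rounds of density one.

**Theorem 3.** *Let $0<\beta\le1/2$, and define $f_u$, $s_u$ and $F$ by the final rankings.*

*(a) Almost surely every arm of $F$ has exactly one owner.*

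*(b) Almost surely, the users settle if and only if the non-owners have distinct arms $s_u$. In that case they settle on the popular matching that gives $f_u$ to the owners and $s_u$ to the others.*

*(c) For each matching that is popular for the true rankings, with positive probability it is the limit and the final rankings are correct.*

## 5 Examples

All the examples concern runs with correct final rankings.

**Identical views.** For $N\ge3$ there is no popular matching. With $\beta\le1/2$, one user keeps the best arm and the rest never settle. With $\beta>1/2$, the users settle and $e(\sigma)=N(N-1)/2$.

**Do different views reduce collisions?** Let $K=N$, and let the rankings be the cyclic shifts of one order. With $\beta\le1/2$, every user ends on her first choice. With $1/2<\beta<1$ this is still possible, and then $e(\sigma)=0$. But with positive probability every user ends on her *last* choice. Then $e(\sigma)=N(N-1)$, and there are asymptotically twice as many collisions as with identical views.

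**Random views.** Let the rankings be independent and uniform, with $N\to\infty$ and $K/N=a$. Let $a_*\approx1.42$ solve $a^2=e^{1/a}$. The probability that a popular matching exists tends to one if $a>a_*$, and to zero if $a<a_*$ [12, 14]. So for $\beta\le1/2$, settling becomes possible at about 42% more channels than users.

**A popular matching can be missed.** Let three users share a first choice, with $s_1=s_2\ne s_3$. A popular matching exists. However, user 3 becomes the owner with positive probability (see A.7), and then the users never settle.

## 6 Conclusion

The back-off exponent decides both where MEGA ends and what it costs. Long back-off freezes a non-wasteful matching and, at $\beta=1$, gives logarithmic regret. Short back-off leaves only the popular matchings stable.

We have not determined the unconditional expected regret for $\beta\le1/2$. The constants in Theorem 1(c) are not optimized, and our proof makes them exponential in $N$. Our proofs also use genericity, which prevents an empirical mean from repeatedly crossing the frozen estimate of an occupied arm. Other reward distributions remain open.

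## A Supplementary material: proofs

### A.1 Proof of Lemma 2

At most one participant in a collision has $p>p_0$. Indeed, such a user has played the arm continuously since sampling it. If there were two, the later of their samples would have been a collision.

(a) A round at rest changes no ranking and sets no mark, so it is repeated until the next trigger.

Suppose $(x,x+G_x]$ contains no trigger, and take a yielding pair $(2i,2i+1)$ in it. If round $2i-1$ or $2i$ has a collision, somebody gives up during the pair. Otherwise everybody chooses greedily in round $2i$ without colliding, so that round has a young sample or is at rest. The interval contains at most $NK$ give-ups, since no timer expires in it, and at most $NKZ$ young samples. One of its rounds is therefore at rest, and so is round $x+G_x$.

(b) The $B_y$ rounds before $y$ are quiet, so every user holding an arm reaches $p\ge1-\alpha^{B_y}$. By the definition of $B_y$, users other than $u$ never give up in $(y,y+G_y]$. Their rankings and marks do not change, so they stay in place.

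Thus $u$ collides exactly on the arms held by others, and her own arm remains unmarked. Round $y+G_y$ is at rest, so she then ranks her arm at least as high as her former one. She has sampled both at least $Z$ times, so the comparison is correct. If she was idle, any arm is an improvement. ∎

### A.2 Proof of Lemma 3 and Corollary 1

Condition on everything except the timer variables, and reveal these in the order of use. A timer expiring at $y>t_1$ must be drawn in
$$W=[\max(y/2,\,y-y^\beta),\,y).$$
A timer drawn in $W$ has range at least $y^\beta/8$. Given the past, it expires at $y$ with probability at most $8y^{-\beta}$. With probability at least $1/2$ it is *long*, meaning that its length is at least $y^\beta/16$.

The timers of one user and arm do not overlap, so at most 17 long ones start in $W$. After any stopping time, the expected number of further timers drawn in $W$ is therefore at most $34NK$. The expected number of them expiring at $y$ is at most $Cy^{-\beta}$.

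For a tuple of timers, sum over the orders in which they can be drawn, and apply this bound from the last to the first. Coins are independent and show heads with probability at most $2m/y$, so averaging over them proves the bound for all tuples. None of the listed conditionings affects this argument.

The variables $G$ and $B$ depend only on the rewards and the $V$'s. So (2) and (3) follow from (1), the bounds for $j=1,2$, and
$$\sum_{t_1<x\le y}x^{-\beta}(1+y-x)^{-3}\le Cy^{-\beta}.$$
The artificial trigger contributes the term $(y-t_1)^{-3}$.

For the corollary, we may assume $t$ is large. Put $x=t-\lceil(NK+1)t^\beta\rceil$. With probability at least $1-Ct^{-\beta}$, rounds $x$ and $t$ are quiet and all triggers between them are clean.

If a user prefers a vacant arm in a quiet round, that arm is marked. When its timer expires she upgrades, unless an upgrade has already occurred. With fixed rankings an upgrade is immediate and sets no mark. Hence upgrades occur at least every $t^\beta$ rounds while the assignment is wasteful. There are at most $NK$ of them, and a non-wasteful assignment admits none. ∎

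### A.3 Proof of Lemma 4

Consider $u$'s timer for $\sigma(w)$ and $v$'s timer for $\sigma(u)$. Call the one belonging to the older user the *first*, breaking a tie arbitrarily.

An *opportunity* is a round in $(t,t+h/2]$ in which, on $A$, the first timer is redrawn while the second, drawn earlier, has yet to expire. The expiry of the second is then within the range of the first. So the two expire together with conditional probability at least $(2t)^{-\beta}$, in a round no later than $t+h$.

Note that $t^{-\beta}\le\theta$. With probability at least $\mathbb P(A)-C\theta$, the event $A$ holds, $t+h$ is quiet, all triggers in $(t,t+h]$ are clean, and $G_x\le t^\beta$ for all $x\in(t,2t]$. The assignment then remains $\sigma$, and the first timer is redrawn at least every $3t^\beta$ rounds. Every such redraw up to $t+h/2$ is an opportunity, so there are at least $h/(12t^\beta)$ of them.

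Let $D_y$ be the event that $A$ holds and both timers expire at $y$. We have shown that
$$\sum_{t<y\le t+h}\mathbb P(D_y)\ge\gamma\theta(\mathbb P(A)-C\theta).\tag{4}$$

Let $\Phi_y$ be the event that, in rounds $y+1,\dots,y+K$, user $u$ has $V>p_0$ and all others have $V\le p_0$. It has a fixed positive probability and is independent of $D_y$. So (4) also holds for $D_y\cap\Phi_y$, with a smaller $\gamma$.

Now discard the outcomes in which $t+h$ is not quiet or $(t,t+h]$ has more than one crowded trigger. Apply Lemma 3 and (1) to the two triggers at $y$ together with the at most two further triggers responsible. The discarded part of $D_y$ has probability at most
$$Ct^{-2\beta}\big(\theta+t^{-\beta}+(1+t+h-y)^{-3}\big).$$
The first term covers a crowded trigger and its predecessor, both different from our two. The second covers a further trigger close to $y$ or to $t+h$. The third covers the case $y+G_y>t+h$. The sum over $y$ is at most $C\theta^2$. The remaining events are disjoint, so their union has the required probability.

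On the remaining event for $y$, round $y-1$ is quiet with assignment $\sigma$, and $[y,y+G_y]$ contains no third trigger. In round $y$, user $u$ moves to $\sigma(w)$ and $v$ moves to $\sigma(u)$. By $\Phi_y$, user $u$ gives up after each collision and everybody else persists. Within $K$ rounds she reaches an arm that nobody else plays, or becomes idle. ∎

### A.4 Preparing a matching

The claims of positive probability use the following construction.

**Lemma 5.** *Fix rankings, a matching $\sigma$ that is non-wasteful for them, and an integer $n_0$. Consider the process that switches to these rankings at $t_1/2$, with $t_1$ large. There is an event of positive probability, concerning only the coins, orderings and $V$'s up to $t_1$, given which the following hold.*

*(a) Up to $t_1/2$ there is no collision. Each user $u$ samples $\sigma(u)$ at least $n_0$ times and every other arm exactly $n_0$ times.*

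*(b) With probability $1-O(t_1^{-\beta})$, round $t_1$ is at rest with assignment $\sigma$. Moreover, during $(t_1/2,t_1]$ users sample only their own arms, no vacant arm is marked, and users holding their first choice do not move.*

*Proof.* By prescribing heads and the orderings, we can force any collision-free play. Force $\sigma$ until all users have started. Then force each of its $K$ cyclic shifts $n_0$ times, and then $\sigma$ until round $t_1-NK$.

Next give each user a turn of $K$ rounds, in which she has tails and $V>p_0$. The others have $V\le p_0$ and are forced to their own arms. She marks each arm she prefers, all of which are held, and returns to her own. This proves (b) unless one of the boundedly many timers expires by $t_1$, which has probability $O(t_1^{-\beta})$. ∎

Call a reward sequence *accurate* if all its averages of at least $n_0$ terms err by less than $\frac13\min(g,\min_{u,k}\mu_{u,k})$. We fix $n_0$ so large that all sequences are accurate with positive probability. On that event and the event of Lemma 5, MEGA coincides with the fixed-ranking process for the true rankings. The actions of the latter do not depend on the rewards.

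### A.5 Proof of Theorem 2

For every $\beta$, quiet rounds almost surely have density one. This follows from (2) by Markov's inequality and Borel–Cantelli along powers of two.

(a) For $\beta>1/2$ the bound (3) is summable. So eventually all triggers are clean, the upgrades stop, and all quiet rounds have the same assignment $\sigma$. Vacant arms receive no new marks, so eventually they are unmarked. Since quiet rounds are at rest, $\sigma$ is non-wasteful for the final rankings.

By Borel–Cantelli, each user explores each vacant arm infinitely often. Her comparison of it with her own arm is therefore correct.

(b) Apply Lemma 5 with accurate rewards. By (3), the probability of any crowded trigger after $t_1$ tends to zero as $t_1\to\infty$. Without one, the assignment remains $\sigma$.

(c) Fix $u$ envying $v$. Eventually, at each expiry $x_i$ of her timer for $\sigma(v)$, user $u$ collides there until she draws $V>p_0$. She then redraws the timer and returns to her arm. Almost surely $G_x=O(\log x)$, so
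$$x_{i+1}-x_i=U_ix_i^\beta+O(\log x_i),$$
where the $U_i$ are the independent uniform variables of this user and arm. Hence
$$x_{i+1}^{1-\beta}-x_i^{1-\beta}=(1-\beta)U_i+o(1).$$
By the law of large numbers, the number of attempts up to $t$ is asymptotic to $2t^{1-\beta}/(1-\beta)$.

The $V$'s that she consults after collisions on this arm are also independent and uniform. So the average number of collisions per attempt tends to $1/(1-p_0)$. Attempts by different pairs eventually do not overlap. The other timers cause no move, and exploration affects $O(\log^2t)$ rounds. Summing over the $e(\sigma)$ pairs proves the claim. ∎

### A.6 Proof of Theorem 1

**Part (a).** On $\mathcal L$, MEGA coincides with the fixed-ranking process for the true rankings. There a non-wasteful round has zero regret, so Corollary 1 gives the upper bound.

For the lower bound, suppose that $t$ is large and $(t,t+4t^\beta]$ has no collision. All marks then expire in the first half of this interval. Only $O(\log t)$ coins show heads by round $2t$, so in some round of the second half everybody plays arm 1, a contradiction. Each such interval therefore costs at least $\mu_N$.

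**Part (b).** Apply Theorem 2 and its proof. A round in which $u$ collides on $\sigma(v)$ costs $\mu_{\sigma(u)}+\mu_{\sigma(v)}$. With correct rankings, each unordered pair of users contributes exactly once.

**Part (c), upper bound.** Fix $t_1$. It suffices to show that round $t$ has positive regret with probability $O(t^{1-2\beta})$. By (2), we may assume that $t$ is quiet.

Let $I_i=(2^{-i}t,2^{1-i}t]$, and let $J$ be the largest integer with $2^{-J}t\ge t_1$. For $j\le J$, let $H_j$ be the event that $I_j$ contains a crowded trigger. Let $H_{J+1}$ be the sure event. By (3),
$$\mathbb P(H_j\mid\text{rewards})\le C(Z+1)^3(2^{-j}t)^{1-2\beta}.\tag{5}$$

Let $Y$ be the number of triples $(u,b,n)$, with $n\ge0$, such that $\hat\mu_{u,b}(n)\le\mu_b-\Delta$. The contributions of different pairs $(u,b)$ are independent. By Hoeffding's inequality, each exceeds $n$ with probability at most $Ce^{-2n\Delta^2}$. Thus $\mathbb Ee^{\lambda Y}<\infty$ for $\lambda<2\Delta^2$. Lemma 1 and Hölder's inequality give
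$$\mathbb E\big[(Z+1)^3e^{\Delta^2Y}\big]<\infty.\tag{6}$$

Suppose some user $u$ is not on one of the $N$ best arms in round $t$. Let $j$ be the least index for which $H_j$ holds. All triggers in $I_1\cup\dots\cup I_{j-1}$ are clean. They all come after $x_0$, the first quiet round at or after $\lfloor2^{1-j}t\rfloor$. From $x_0$ to $t$ the assignment changes only by upgrades. So in every quiet round of this period, $u$ is off the $N$ best arms, and the best vacant arm $b$ satisfies $b\le N$.

Call $x_0$ and the triggers of these upgrades *change points*. There are at most $NK+1$. For $i<j$, call $I_i$ *plain* if neither $I_i$ nor $I_{i+1}$ contains a change point. At least $j-2NK-3$ blocks are plain.

Consider a plain block $I_i$ after $x_0$. The arm $b$ is constant in it. Any mark on $b$ was set by round $x_0$, or while $b$ was held by a user who has since upgraded. In both cases it was set by round $2^{-i-1}t$, so it has expired by round $2^{-i}t$.

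Now suppose that in a round $y$ of this block, $u$'s coin shows heads and her ordering starts with $b$. In the quiet round $y-1$ she played an arm $a>N$, although $b$ was unmarked. By Lemma 1, her estimate of $b$ was below $\mu_a\le\mu_b-\Delta$. In round $y$ she samples $b$. Distinct such rounds thus give distinct triples counted by $Y$. So the number $X$ of such rounds, over all plain blocks, satisfies $X\le Y$. Plain blocks before $x_0$ contain no heads, and we assign them an arbitrary common arm $b$.

There are at most $C(j+1)^{NK+1}$ possibilities for $u$, the plain blocks and their arms. For each fixed possibility, $X$ is a sum of independent Bernoulli variables, independent of $H_j$ and the rewards, with
$$\mathbb EX\ge\frac mK(j\ln2-C).$$
Since $1-e^{-\Delta^2}\ge0.6\Delta^2$ and $m\ge2K/\Delta^2$,
$$\mathbb P(X\le Y\mid\text{rewards},H_j)\le e^{\Delta^2Y}\,\mathbb Ee^{-\Delta^2X}\le Ce^{\Delta^2Y}2^{-1.2j}.$$
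By (5) and (6), the probability we need is at most
$$Ct^{1-2\beta}\sum_{j\ge1}(j+1)^{NK+1}2^{(2\beta-2.2)j}=O(t^{1-2\beta}).$$

**Part (c), lower bound for $\beta<1$.** Condition on the first $n_0$ rewards of user 2 on arm $N$ being zero, and on all other reward sequences being accurate. Apply Lemma 5 with $\sigma(i)=i$ and the true rankings, except that user 2 ranks arm $N$ last. These conditions have a fixed positive probability. Under them, MEGA coincides with this fixed-ranking process until user 2 samples arm $N$ again.

In the fixed-ranking process, let $A$ be the event that the conclusion of Lemma 5(b) holds, $t$ is quiet, and $(t_1,t]$ has no crowded trigger. It is determined by the history up to $t$. For a large fixed $t_1$ and all large $t$, we have $\mathbb P(A)\ge1/2$. On $A$, Lemma 2 shows that the assignment is $\sigma$, user 2 has not sampled arm $N$ again, and arm $N+1$ has never been marked.

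Condition further on all coins in $(t,2t]$ being tails. This is independent of $A$, and its probability is bounded away from zero. User $N$ envies user 2, who envies user 1. Apply Lemma 4 with $h=t$, so that $\theta=t^{1-2\beta}\to0$.

With probability at least $\gamma t^{1-2\beta}$, user $N$ takes arm 2, user 2 descends to arm $N+1$, and there is no other crowded trigger. The new assignment is non-wasteful for the fixed rankings, so it is still played in round $2t$. User 2 never tries arm $N$ in this period, so MEGA behaves in the same way. Round $2t$ then has regret $\Delta$. Summing over $t$ gives $\mathbb ER(t)\ge\gamma t^{2-2\beta}$.

**Part (c), lower bound for $\beta=1$.** With probability at least $\gamma$, in some round of $(3t,4t]$ user 1 has heads and an ordering starting with arm $K$. Either $(t,4t]$ contains a collision, or all marks have expired by then and she plays arm $K$. Each such interval thus has expected regret at least $\gamma\Delta$. ∎

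### A.7 Proof of Theorem 3

There are countably many choices of final rankings and of a round from which they hold. On each such event, MEGA coincides with a fixed-ranking process. It therefore suffices to prove (a) and (b) for that process.

**Step 1: owners and popular matchings persist.** For large $t\ge t_1$, call the run *regular after $t$* if:

1. every coin trigger $y>t$ is clean, and at least $\log^2y$ consecutive rounds starting at $y+G_y$ are quiet;
2. $V_{u,y}\le1-y^{-2}$ for all $u$ and all $y>t$;
3. for every $y\ge2t$, at least $y/4$ rounds of $(y/2,y)$ are quiet.

By Lemma 3 and (1), the first condition fails at $y$ with probability at most $Cy^{-1}(\psi(y)+y^{-\beta}\log^2y)$. The second fails at $y$ with probability at most $Ny^{-2}$. By (2) and Markov's inequality, the third fails somewhere in $[2^i,2^{i+1}]$ with probability at most $C2^{-i\beta}$. So the run is regular after $t$ with probability $1-o(1)$, uniformly in $t_1\le t$.

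Suppose the run is regular after $t$ and round $t$ is at rest. Let $u$ play $f_u$ in that round, having sampled it at least $\log^2t$ times since she last changed arm. We claim that she leaves it only during the intervals $[y,y+G_y)$ of her own coin triggers. She returns after each of these by Lemma 2(b), so we need only exclude a first give-up of $f_u$, in some round $y$.

If $t$ or her latest coin trigger is at least $y/2$, her current stay includes at least $\log^2(y/2)$ samples, by the hypothesis or by condition 1. Otherwise it includes at least $y/4$ samples, by condition 3. In both cases $1-p<y^{-2}$, so she persists by condition 2. Hence she is an owner.

Suppose in addition that the assignment in round $t$ is popular, and that all holders of $F$ satisfy the hypothesis above. While $s_u$ is unmarked, a non-owner $u$ chooses greedily only within $F\cup\{s_u\}$. These users have distinct arms $s_u$, so greedy choices never cause a collision on them. Coin triggers are clean and restore the assignment. By induction, $u$ never marks $s_u$, and she plays it in every quiet round. So the users settle.

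The $\lceil\log^2t\rceil$ rounds ending at $t$ are all quiet with probability $1-o(1)$. We have thus proved:

> (∗) Outside an event of probability $o(1)$ as $t\to\infty$, a user playing her first choice in round $t$ is an owner. If a popular matching is played in round $t$, the users settle on it.

**Step 2: one eviction.** In Steps 2–5 we condition on the history up to an arbitrary round, and take $t_1$ at least twice as large. The constants do not depend on this history.

Let $\sigma$ be non-wasteful, with $v$ envying $u$ and $u$ envying somebody. Suppose that a large round $t$ is quiet with assignment $\sigma$ with probability at least $q$. Since $2\beta\le1$, Lemma 4 applies with $h$ of order $\eta t^{2\beta}$, for any sufficiently small fixed $\eta$. The triggers after the eviction are clean, so:

> (∗∗) With probability at least $q'=q'(q,\eta)>0$, round $t+h$ is quiet, $v$ holds $\sigma(u)$ or a better arm, and nobody except $u$ is worse off than in $\sigma$.

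**Step 3: owners exist.** Fix $k=f_v$. By Corollary 1, in each large round some non-wasteful $\sigma$ is the quiet assignment with probability at least $1/(2K^N)$. The arm $k$ has a holder $u$ in $\sigma$. If $f_u\ne k$, then $v$ envies $u$, user $u$ envies the holder of $f_u$, and (∗∗) applies.

In either case, (∗) shows that $k$ has an owner with conditional probability at least $\gamma$. The history was arbitrary, so Lévy's zero–one law makes the probability one. The owner is unique because quiet rounds have density one. This proves (a).

**Step 4: every limit is popular.** Wasteful limits are excluded by Corollary 1. Let $\sigma$ be non-wasteful and suppose that every envied user holds her first choice. Then each arm of $F$ is held by a user who ranks it first. Every other user $u$ holds an arm outside $F$ and prefers only arms of $F$ to it, so she holds $s_u$. By Proposition 1, $\sigma$ is popular. Hence a non-wasteful $\sigma$ that is not popular has a user who is both envied and envious.

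Take such a $\sigma$, and suppose it is played in a large round $t'$ with probability at least $3/4$. Put $t=t'-\lceil\eta\,(t')^{2\beta}\rceil$. With probability at least $1-C\eta-o(1)$, both rounds are quiet, round $t$ is non-wasteful, and no trigger between them is crowded. The two assignments then agree. So for small $\eta$, round $t$ is quiet with assignment $\sigma$ with probability at least $1/2$.

By (∗∗), $\sigma$ is not played in round $t'$ with probability at least $q'$. Thus in every large round, $\sigma$ is played with probability at most $1-\gamma$. By Fatou's lemma, the conditional probability of settling on $\sigma$ is at most $1-\gamma$. By Lévy's law, the probability is zero.

**Step 5: distinct arms $s_u$ suffice.** If the non-owners have distinct arms $s_u$, the owners determine a popular matching. Fix a popular matching $\pi$. Let $E$ be the event that the owners are the holders of $F$ in $\pi$, but the users do not settle on $\pi$.

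Suppose $\mathbb P(E)>0$. For any $\varepsilon\in(0,1/8)$, Lévy's law gives a history conditional on which $E$ has probability at least $1-\varepsilon$. By Corollary 1, there are then arbitrarily large rounds in which some non-wasteful $\sigma$, agreeing with $\pi$ on $F$, is the quiet assignment with probability at least $1/(2K^N)$.

If $\sigma\ne\pi$, choose $v$ with $\sigma(v)\ne\pi(v)=s_v$. She prefers $s_v$, so it has a holder $u$. This user is not on $\pi(u)$, and she envies the holder of $f_u$. Apply (∗∗). The holders of $F$ keep their arms. So $v$ obtains $\pi(v)$, and every user already on her arm of $\pi$ keeps it.

Use Corollary 1 and the pigeonhole principle to fix the new non-wasteful assignment, and repeat. After at most $N$ steps, $\pi$ is played with probability at least some $\gamma$ that does not depend on $\varepsilon$ or the history. By (∗), the users settle on $\pi$ with conditional probability at least $\gamma/2$. This is a contradiction when $\varepsilon<\gamma/2$. Together with Step 4, it proves (b).

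**Step 6: every popular matching occurs.** Apply Lemma 5 with accurate rewards to any non-wasteful $\sigma$, and then apply Step 1 with $t=t_1$ large. With positive probability the final rankings are correct, and every user who holds her first choice in $\sigma$ is an owner. If $\sigma$ is popular, the users also settle on it. This proves (c) and the last example of Section 5. ∎
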